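# A SHORT CONVERGENCE PROOF FOR THE INTERIOR PROXIMAL METHOD ON NON-POLYHEDRAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaplan and Tichatschke proved convergence of an inexact Bregman proximal method for solvable variational inequalities in $\mathbb R^n$, under a convergence sensing condition weak enough to admit non-polyhedral sets. Their maximal monotone operator is either a subdifferential, or paramonotone and locally bounded at the feasible points, and the errors are summable. We give a short proof of this theorem. Once the iterates are known to exist, it uses only definitions and elementary limits. In the paramonotone case it needs boundedness of the operator at a single solution only. We also shorten the construction of Bregman functions for sets given by affine and smooth strictly convex constraints under Slater's condition.

**Keywords:** variational inequalities, Bregman function, proximal algorithm, paramonotone operator.

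**Mathematics Subject Classification:** 47J20, 47H05, 65K10, 90C25.

## 1. Introduction

The proximal point method of Martinet [12] and Rockafellar [15] replaces a monotone problem by a sequence of regularized ones. We consider it for the variational inequality

$$\mathbf{VI}(\mathcal Q,K)\qquad \text{find } u\in K,\ u^*\in\mathcal Q(u):\quad \langle u^*,x-u\rangle\ge 0\quad \forall\,x\in K,$$

with a closed convex set $K\subset\mathbb R^n$ and a maximal monotone operator $\mathcal Q$. If the regularization is a suitable Bregman distance $D_f$, the iterates remain in $\operatorname{int}K$ and the constraints disappear from the subproblems (see [3, 5, 7, 17]).

The classical analysis assumes that $z^k\to z$ implies $D_f(z,z^k)\to0$. Pauwels [13] showed that, for a continuous Legendre function on a compact set $K$, this holds only if $K$ is a polytope. Kaplan and Tichatschke [9] work instead with an alternative (B4 below) that allows curved boundaries. Their main result, [9, Theorem 1], is the convergence of the method under this condition, with enlargements of $\mathcal Q$ and inexact steps. Recent convergence theorems concern other situations, such as problems with an interior solution [11] or minimization with separable kernels [6]. We know of no earlier simplification of the proof in [9].

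That proof shows that $D_f(x^{k+1},x^k)\to0$ and then applies a theorem of Solodov and Svaiter [17, Theorem 2.4] to give consecutive iterates the same limit. It also quotes a lemma on recursive inequalities, the subdifferential sum rule and the Brøndsted–Rockafellar property of enlargements.

In the present paper, we keep the usual Fejér scheme but need none of these tools. We discard the term $D_f(x^{k+1},x^k)$ and follow one scalar, the gap

$$r_k=\langle q^{k+1},x^{k+1}-u\rangle+\epsilon_k$$

between the current step and a solution $u$. It tends to zero because it controls the decrease of a positive sequence. For a subdifferential, it bounds the error in the objective. For a paramonotone operator, it turns any blow-up of the values $q^k$ into a ray contained in $\mathcal Q(u)$. So the operator has to be examined only at the fixed point $u$, and the iterates never have to be moved onto its graph. A midpoint inequality then excludes a second cluster point.

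The individual devices have precedents.

- Summability of the gap appears in [17]; see also [11, Lemma 3.13].
- The product weights in Lemma 2 are the usual means of proving recursion lemmas such as [14, Lemma 2.2.2].
- Normalizing unbounded values is standard in the study of local boundedness of monotone operators [16, Chapter 12].
- The use of paramonotonicity in the limit goes back to [2, 5, 8].
- The midpoint inequality is folklore, and the consequence drawn from it is known from [10, Lemma 2.16] and [17].
- B4 is applied as in [9, Lemma 2], and Section 3 follows the distinction made in [9] between the kinds of active constraints.

Our contribution is the shorter route through these ideas, and the weaker boundedness assumption that results.

Section 2 proves the convergence theorem. Section 3 reproves its application to explicit constraints, [9, Theorems 2 and 3]. The Appendix explains an index in the error criterion.

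## 2. Interior proximal method

Write $S$ for the solution set of $VI(\mathcal Q,K)$. The basic assumptions are those of [9]:

- **A1** *$K$ is closed and convex, and $\mathcal Q:\mathbb R^n\to2^{\mathbb R^n}$ is maximal monotone;*
- **A2** *$\operatorname{dom}\mathcal Q$ meets $\operatorname{int}K$;*
- **A3** *$S\ne\emptyset$.*

The function $f$ and its distance

$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0,\qquad x\in K,\ y\in\operatorname{int}K,$$

are subject to the following conditions:

- **B1** *$f$ is strictly convex and continuous on $\operatorname{dom}f=K$;*
- **B2** *$f$ is of class $C^1$ on $\operatorname{int}K$;*
- **B3** *every $x\in K$ admits $\alpha>0$ and $c\in\mathbb R$ with $D_f(x,y)+c\ge\alpha\|x-y\|$ for all $y\in\operatorname{int}K$;*
- **B4** *whenever $z^k\in\operatorname{int}K$ and $z^k\to z$, either* (i) *$D_f(z,z^k)\to0$, or* (ii) *$\limsup_k D_f(x,z^k)=+\infty$ for all $x\in\operatorname{bd}K\setminus\{z\}$;*
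- **B5** *$\nabla f$ maps $\operatorname{int}K$ onto $\mathbb R^n$.*

The $\epsilon$-enlargement $\mathcal Q_\epsilon(x)$ (see [4]) consists of all $q$ such that $\langle q-v,x-y\rangle\ge-\epsilon$ for all $y\in\operatorname{dom}\mathcal Q$ and $v\in\mathcal Q(y)$. Maximal monotonicity means precisely that $\mathcal Q_0=\mathcal Q$.

**Interior proximal method:**

Choose $x^1\in\operatorname{int}K$ and operators $\mathcal Q^k$ with $\mathcal Q\subset\mathcal Q^k\subset\mathcal Q_{\epsilon_k}$. Given $x^k$, find $x^{k+1}$ such that

$$e^{k+1}=q^{k+1}+\chi_k\big(\nabla f(x^{k+1})-\nabla f(x^k)\big),\qquad q^{k+1}\in\mathcal Q^k(x^{k+1}),\tag{1}$$

where the parameters and the errors satisfy

$$0<\chi_k\le\bar\chi<\infty,\qquad\epsilon_k\ge0,\qquad\sum_{k=1}^\infty\frac{\epsilon_k+\|e^{k+1}\|}{\chi_k}<\infty.\tag{2}$$

In particular, $\epsilon_k\to0$. In addition, one of the following assumptions is imposed.

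- **A4** *$\mathcal Q=\partial J$ for a proper, convex, lower semicontinuous function $J$, and $\mathcal Q^k\subset\partial_{\epsilon_k}J$.*
- **A5** (a) *$\mathcal Q$ is paramonotone on $K$: if $x,y\in K$, $q\in\mathcal Q(x)$, $v\in\mathcal Q(y)$ and $\langle q-v,x-y\rangle=0$, then $v\in\mathcal Q(x)$ and $q\in\mathcal Q(y)$;*
  (b) *$\mathcal Q(u)$ is bounded for at least one $u\in S$.*

**Remark 1.** In [9], A5(b) demands that $v^k\in\mathcal Q(y^k)$ be bounded whenever $y^k$ converges to a point of $K$. Taking $y^k\equiv u$ shows that this implies our A5(b). Also, the criterion in [9] is printed with $e^k$ in place of $e^{k+1}$. The proof there uses (2), and the printed form would not suffice (see the Appendix). Thus Theorem 1 below contains [9, Theorem 1]. ◇

We first check that the method is well defined, a fact taken in [9] from [3]. Only here do we quote results, namely three textbook facts [1, Chapter II]:

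- The subdifferential of a proper, convex, lower semicontinuous function is maximal monotone.
- A sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.
- A maximal monotone operator $T$ is onto if, for some $y$, one has $\inf_{t\in T(x)}\langle t,x-y\rangle/\|x\|\to+\infty$ as $\|x\|\to\infty$ (with $\inf\emptyset=+\infty$).

**Lemma 1.** *Under* A1, A2, B1, B2 *and* B5, *$\operatorname{dom}\partial f=\operatorname{int}K$, and* (1) *has a solution $x^{k+1}\in\operatorname{int}K$ for any $x^k\in\operatorname{int}K$, $e^{k+1}\in\mathbb R^n$ and $\chi_k>0$.*

**Proof.** Let $p\in\partial f(x)$. By B5, $p=\nabla f(y)$ with $y\in\operatorname{int}K$. Both $x$ and $y$ minimize the strictly convex function $f-\langle p,\cdot\rangle$, so $x=y$. Hence $\partial f=\nabla f$ with domain $\operatorname{int}K$, and $T:=\mathcal Q+\chi_k\nabla f$ is maximal monotone by A2.

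Fix $y\in\operatorname{dom}\mathcal Q\cap\operatorname{int}K$ and $v\in\mathcal Q(y)$. For $t\in T(x)$,

$$\langle t,x-y\rangle\ge\langle v,x-y\rangle+\chi_k\big(f(x)-f(y)\big).$$

By B5, $f$ has affine minorants of every slope, so $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Therefore $T$ takes the value $e^{k+1}+\chi_k\nabla f(x^k)$, and $\mathcal Q\subset\mathcal Q^k$ gives (1). ■

Now let $\{x^k\}$ be any sequence generated by (1)–(2). For $u\in S$, let $u^*\in\mathcal Q(u)$ be as in $VI(\mathcal Q,K)$. Since $q^{k+1}\in\mathcal Q_{\epsilon_k}(x^{k+1})$,

$$r_k:=\langle q^{k+1},x^{k+1}-u\rangle+\epsilon_k\ \ge\ \langle u^*,x^{k+1}-u\rangle\ \ge\ 0.\tag{3}$$

**Lemma 2.** *Assume* A1, A3 *and* B1–B3. *Then $\{x^k\}$ is bounded and, for every $u\in S$, $\{D_f(u,x^k)\}$ converges and $r_k\to0$.*

**Proof.** With the constants of B3 at $u$, put

$$d_k:=1+\frac{D_f(u,x^k)+c}{\alpha}\ \ge\ 1+\|x^k-u\|,\qquad\delta_k:=\frac{\epsilon_k+\|e^{k+1}\|}{\alpha\chi_k}.$$

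The definition of $D_f$ gives

$$D_f(u,x^{k+1})-D_f(u,x^k)=\langle\nabla f(x^{k+1})-\nabla f(x^k),x^{k+1}-u\rangle-D_f(x^{k+1},x^k).$$

Dropping the last term and using (1), we get

$$d_{k+1}-d_k\le\frac{\langle e^{k+1},x^{k+1}-u\rangle+\epsilon_k-r_k}{\alpha\chi_k}\le\delta_kd_{k+1}-\frac{r_k}{\alpha\bar\chi}.$$

After omitting finitely many steps, $\sum_k\delta_k\le\frac12$. Then $\pi_k:=\prod_{j<k}(1-\delta_j)$ decreases to a limit that is at least $\frac12$, and multiplication by $\pi_k$ yields

$$\pi_{k+1}d_{k+1}+\frac{r_k}{2\alpha\bar\chi}\le\pi_kd_k.$$

So the positive sequence $\{\pi_kd_k\}$ decreases and converges. Hence $r_k\to0$ and $\{d_k\}$ converges, which gives all the claims. ■

**Lemma 3.** *If, in addition,* A4 *or* A5 *holds, then all cluster points of $\{x^k\}$ lie in $S$.*

**Proof.** Let $x^{k+1}\to z\in K$ along a subsequence; all limits below are taken along it. Fix $u\in S$, with $\mathcal Q(u)$ bounded in case A5. By (3) and $r_k\to0$,

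$$\langle u^*,z-u\rangle=0.\tag{4}$$

Thus $\langle u^*,x-z\rangle\ge0$ for all $x\in K$, and it suffices to show that $u^*\in\mathcal Q(z)$.

Under A4, the $\epsilon_k$-subgradient inequality gives $J(x^{k+1})\le J(u)+r_k$. Hence $J(z)\le J(u)$, and by (4)

$$J(y)\ge J(u)+\langle u^*,y-u\rangle\ge J(z)+\langle u^*,y-z\rangle\qquad\forall\,y.$$

This says that $u^*\in\partial J(z)$.

Under A5, rewrite $q^{k+1}\in\mathcal Q_{\epsilon_k}(x^{k+1})$ as

$$\langle q^{k+1},u-y\rangle\ge\langle v,x^{k+1}-y\rangle-r_k\qquad\forall\,y\in\operatorname{dom}\mathcal Q,\ v\in\mathcal Q(y).$$

Suppose that $\|q^{k+1}\|\to\infty$. Dividing by $\|q^{k+1}\|$, we obtain in the limit a unit vector $w$ with $\langle w,u-y\rangle\ge0$ for all $y\in\operatorname{dom}\mathcal Q$. Then $u^*+tw\in\mathcal Q_0(u)=\mathcal Q(u)$ for all $t\ge0$, contrary to the choice of $u$.

So we may assume that $q^{k+1}\to q$. Then $q\in\mathcal Q_0(z)=\mathcal Q(z)$ and $\langle q,z-u\rangle=\lim(r_k-\epsilon_k)=0$. Together with (4) this gives $\langle q-u^*,z-u\rangle=0$, and $u^*\in\mathcal Q(z)$ by paramonotonicity. ■

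**Theorem 1.** *Assume* A1–A3, B1–B5, *and either* A4 *or* A5. *Then method* (1)–(2) *is well defined, its iterates lie in $\operatorname{int}K$, and they converge to a solution of $VI(\mathcal Q,K)$.*

**Proof.** By Lemmas 1–3, it remains to exclude two distinct cluster points $a,b$. Both would lie in $S$, so $\{D_f(a,x^k)\}$ and $\{D_f(b,x^k)\}$ converge.

If one of the two points lies in $\operatorname{int}K$, call it $a$. By B2, $D_f(a,x^k)\to0$ along a subsequence tending to $a$. If both lie in $\operatorname{bd}K$, the same follows from B4, because the boundedness of $\{D_f(b,x^k)\}$ rules out (ii). In either case, the whole sequence $\{D_f(a,x^k)\}$ tends to $0$.

The gradient inequality $f\big(\frac{a+y}2\big)\ge f(y)+\frac12\langle\nabla f(y),a-y\rangle$ can be written as

$$D_f(a,y)\ge f(a)+f(y)-2f\Big(\frac{a+y}2\Big).$$

Let $y=x^k$ tend to $b$ along a subsequence. Then $0\ge f(a)+f(b)-2f\big(\frac{a+b}2\big)$, which contradicts B1. ■

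## 3. Bregman functions with non-polyhedral zones

Following [9], let

$$K=\{x\in\mathbb R^n:\ g_i(x)\le0,\ i\in I\},\qquad I=I_1\cup I_2\ \text{ finite}.\tag{5}$$

Here $g_i$ is affine for $i\in I_1$, and convex and $C^1$ for $i\in I_2$. If $I_2\ne\emptyset$, the function $\max_{i\in I_2}g_i$ is assumed strictly convex on $K$. We also assume Slater's condition

$$\exists\,\tilde x:\quad g_i(\tilde x)<0\quad\forall\,i\in I,\tag{6}$$

so that $\operatorname{int}K=\{x:\ g_i(x)<0,\ i\in I\}$.

**Theorem 2.** *Let $\varphi:(-\infty,0]\to\mathbb R$ be continuous, increasing and strictly convex, and of class $C^1$ on $(-\infty,0)$ with $\varphi'(t)\to+\infty$ as $t\uparrow0$. Let $\gamma>1$ and $\theta\in\{0,1\}$, with $\theta=1$ if $K$ is unbounded. Then*

$$h:=\sum_{i\in I}\varphi\circ g_i+\theta\psi,\qquad\psi(x):=\sum_{j=1}^n|x_j|^\gamma,$$

*with domain $K$, satisfies* B1–B5.

The further hypothesis $t\varphi'(t)\to0$ made in [9] is not needed.

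**Proof.** The functions $h_i:=\varphi\circ g_i$ are convex and continuous on $K$ and $C^1$ on $\operatorname{int}K$. Hence B2 holds, and $D_h=\sum_iD_{h_i}+\theta D_\psi$ is a sum of non-negative terms.

One observation serves for both B4 and B5. Let $x\in K$, $z^k\in\operatorname{int}K$ and $z^k\to z$. Then

$$g_i(z)=0>g_i\Big(\frac{x+z}2\Big)\ \text{ for some } i\quad\Longrightarrow\quad D_h(x,z^k)\to+\infty.\tag{7}$$

Indeed, convexity gives $\langle\nabla g_i(z),x-z\rangle<0$, while $\varphi'(g_i(z^k))\to+\infty$ in

$$D_{h_i}(x,z^k)=h_i(x)-h_i(z^k)-\varphi'(g_i(z^k))\langle\nabla g_i(z^k),x-z^k\rangle.\tag{8}$$

• *B1.* Only strict convexity for $\theta=0$ needs proof. Suppose that $h$, and hence every $h_i$, is affine on a segment $[a,b]\subset K$ with $a\ne b$. Since $\varphi$ is strictly convex and strictly increasing, $g_i(a)=g_i(b)=g_i\big(\frac{a+b}2\big)$ for all $i$. Strict convexity of $\max_{i\in I_2}g_i$ then forces $I_2=\emptyset$. But now $K$ contains the line through $a$ and $b$, although $K$ is bounded.

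• *B3.* This is trivial for bounded $K$. Otherwise $\theta=1$, and Euler's identity gives

$$D_h(x,y)\ge D_\psi(x,y)=\psi(x)+(\gamma-1)\psi(y)-\langle\nabla\psi(y),x\rangle.$$

The right side is continuous in $y\in\mathbb R^n$ and grows like $\|y\|^\gamma$, since $\nabla\psi(y)=O(\|y\|^{\gamma-1})$. So $D_h(x,y)-\|x-y\|$ is bounded below in $y$.

• *B4.* Let $z^k\to z$. If $g_i(z)=0$ for some $i\in I_2$, strict convexity of the maximum gives $g_i\big(\frac{x+z}2\big)<0$ for every $x\in K\setminus\{z\}$. Then (ii) follows from (7).

Otherwise, every $g_i$ with $g_i(z)=0$ is affine. For such $i$ we have $\langle\nabla g_i(z^k),z-z^k\rangle=-g_i(z^k)>0$, so by (8)

$$0\le D_{h_i}(z,z^k)\le h_i(z)-h_i(z^k)\to0.$$

The other terms of $D_h(z,z^k)$ tend to $0$ by continuity, and (i) holds.

• *B5.* Given $p$, the function $h-\langle p,\cdot\rangle$ attains its minimum over $K$ at some $z$. Indeed, either $K$ is compact, or $h$ majorizes $\psi$ plus an affine function.

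The minimized function is convex, so it is non-decreasing on the segment from $z$ to $\tilde x$. For $z^k:=z+(\tilde x-z)/k$ this gives $\langle\nabla h(z^k)-p,\tilde x-z^k\rangle\ge0$. Therefore

$$D_h(\tilde x,z^k)\le h(\tilde x)-h(z^k)-\langle p,\tilde x-z^k\rangle,$$

and the right side is bounded. By (7) with $x=\tilde x$, no constraint is active at $z$. Thus $z\in\operatorname{int}K$ and $\nabla h(z)=p$. ■

For instance, $\varphi(t)=-(-t)^s$ with $0<s<1$ is admissible. Theorems 1 and 2 together give the following.

**Theorem 3.** *Let $K$ be as in* (5), (6) *and $h$ as in Theorem* 2. *Assume* A1–A3, *and either* A4 *or* A5. *Then the iterates of method* (1)–(2) *with $f=h$ lie in $\operatorname{int}K$ and converge to a solution of $VI(\mathcal Q,K)$.*

## 4. Appendix

The following example shows why the error $e^{k+1}$ must be paired with $\chi_k$ in (2).

**Example 1.** Take $K=\mathbb R$, $\mathcal Q\equiv0$, $f(x)=x^2/2$ and $\epsilon_k=0$. All of A1–A5 and B1–B5 hold, and (1) becomes $x^{k+1}=x^k+e^{k+1}/\chi_k$. Put $e^1=0$ and

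$$\chi_k=e^{k+1}=2^{-k}\quad(k\text{ odd}),\qquad\chi_k=1,\ \ e^{k+1}=0\quad(k\text{ even}).$$

Then $\sum_k|e^k|/\chi_k<\infty$, but $x^{k+2}=x^k+1$ for all $k$. ◇
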